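# Matrix scaling and the regret of distributed Thompson sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed Thompson sampling, each of $M$ agents fits a Gaussian process to its own evaluations and those of its neighbors. The known guarantees are upper bounds in terms of cliques, and adding an edge never worsens them. We ask how the regret itself depends on the graph, and answer this for the linear kernel in high dimension and over long horizons. The regret of agent $i$ is proportional to $r_i$ plus a term common to all agents, where $r$ scales the adjacency matrix, with loops, to a doubly stochastic matrix. This determines the Bayesian average regret within a factor of two on every connected graph. It determines both average and simple regret exactly on a class that includes all regular graphs and all graphs with a universal vertex. A star has about $\sqrt M$ times less simple regret than the complete graph, and adding edges can multiply the average regret by nearly $\sqrt M$.

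## I. Introduction

Bayesian optimization (BO) maximizes an unknown function from noisy evaluations by maintaining a probabilistic model of it, usually a Gaussian process (GP) [1]. Queries are commonly chosen by upper confidence bounds [2] or by Thompson sampling, which maximizes a random draw from the model [3]. Performance is measured by average regret, which charges every query, or by simple regret, which charges only the best one. The two criteria can conflict, because exploration hurts the first and helps the second [4].

When several agents pool all their evaluations, the problem is batch BO [5], [6]. Zerefa, Ren, Ma and Li [7] study agents who share evaluations only along the edges of a graph $G$. Their bound on average regret scales as $\sqrt{\theta(G)/(MT)}$ and their bound on simple regret as $1/\sqrt{\omega(G)T}$, where $\theta$ is the clique cover number, $\omega$ is the clique number and $T$ is the horizon. Clique covers also appear for cooperative kernel bandits [8], and the independence number $\alpha(G)$ appears for adversarial bandits [9]. All of these bounds are best on the complete graph.

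A well-informed agent, however, explores little, so its evaluations are of little use to its neighbors. For finitely many arms, Kolla et al. [10] showed that the hub of a large star leaves the exploration to the leaves, and Jung et al. [11] quantified what a free rider gains. Immorlica et al. [12] keep groups of agents apart in order to induce exploration. It is therefore natural to ask: *what is the regret of each agent as a function of the graph, and is the complete graph really the best network?* We know of no answer for general graphs under any kernel.

We study the linear kernel on the ball. This is the model behind the lower bound of Rusmevichientong and Tsitsiklis [13], whose argument rests on the proportionality between regret and information that also drives our result. Exact high-dimensional regret limits for a single learner were obtained in [14].

**Our contribution:** Let $r$ be the positive vector with $r_i\sum_{j\in N[i]}r_j=1$, where $N[i]$ consists of $i$ and its neighbors, and let $\rho=\sum_i r_i$. Theorem 3.1 shows that in dimension $d$ and at noise level $\sigma$, agent $i$ has average regret
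$$\frac{\sigma d}{\sqrt{2T}}\Big(r_i+\frac1\rho+\kappa+o(1)\Big).$$
The correction $\kappa\ge0$ is common to all agents, is explicitly bounded, and vanishes on a large class of graphs. Theorem 3.4 gives the corresponding formula for simple regret. Three consequences follow.

- The star minimizes simple regret up to a factor $M/(M-2)$. Among graphs with a universal vertex, the complete graph is the worst (Corollary 3.5).
- Adding edges can multiply the average regret by $\Omega(\sqrt M/\log^2M)$, and never by more than $\sqrt M$ (Proposition 4.2).
- On a connected regular graph, each local posterior mean asymptotically equals the mean computed from all the data, although nothing is relayed (Corollary 3.3).

The last statement resembles the efficiency theorem of Mossel, Olsman and Tamuz [15], and our agreement step is an orthogonality argument of the kind used there. Their agents are fully Bayesian and know the network. The agents here only run local regressions.

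## II. Problem Formulation and Preliminaries

### A. Problem Formulation

The agents $1,\dots,M$ are the vertices of a connected graph $G$. Let $A_{ij}=1$ if $j\in N[i]$ and $A_{ij}=0$ otherwise. The domain is the unit ball of $\mathbb R^d$, and
$$f(x)=\langle w,x\rangle,\qquad w\sim\mathcal N(0,I/d).$$
Thus $f$ is a GP with kernel $\langle x,x'\rangle/d$, and its maximum is $|w|\approx1$.

In round $t$, agent $i$ queries $x_{t,i}$ and obtains $y_{t,i}=f(x_{t,i})+\sigma\xi_{t,i}$, where the $\xi_{t,i}$ are independent standard normals and $\sigma>0$. It has access to the earlier evaluations of the agents in $N[i]$. For the analysis we add an observer, indexed by $0$, who never queries and has $N[0]=\{1,\dots,M\}$.

### B. Gaussian Process

Put $h=1/(\sigma^2d^2)$. For $0\le i\le M$, define
$$\Lambda_{t,i}=I+dh\sum_{l<t}\sum_{j\in N[i]}x_{l,j}x_{l,j}^\top,\qquad b_{t,i}=-w+\sqrt h\sum_{l<t}\sum_{j\in N[i]}\xi_{l,j}x_{l,j}.$$
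The usual GP update gives agent $i$ the model $\mathcal N(\mu_{t,i},\Lambda_{t,i}^{-1}/d)$ for $w$. Its error is
$$e_{t,i}:=\mu_{t,i}-w=\Lambda_{t,i}^{-1}b_{t,i}.$$

Let $\mathcal F_t$ be generated by all draws, queries and evaluations before round $t$. The observer's model is the conditional law of $w$ given $\mathcal F_t$. An agent's model need not be a conditional law, since its neighbors choose their queries from data it has not seen. Unlike the analysis in [7], ours never treats it as one.

### C. Regret

Let $\mathrm{reg}_{t,i}=|w|-\langle w,x_{t,i}\rangle$ and $R_i(T)=\frac1T\sum_{t\le T}\mathbb E\,\mathrm{reg}_{t,i}$. As in [7], the Bayesian average regret and Bayesian simple regret are
$$R_{AB}(T)=\frac1M\sum_iR_i(T),\qquad R_{SB}(T)=\min_{i,\;t\le T}\mathbb E\,\mathrm{reg}_{t,i}.$$
Learning begins after about $\sigma^2d^2$ rounds, so we set $T=\lfloor\tau/h\rfloor$. In the theorems, $G$ and $\sigma$ are fixed, and $o(1)$ denotes a quantity $E$ with $\lim_{\tau\to\infty}\limsup_{d\to\infty}|E|=0$.

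### D. Matrix Scaling

The function $\frac12\sum_{i,j}A_{ij}e^{a_i+a_j}-\sum_ia_i$ is strictly convex and coercive. Its minimizer gives the unique positive solution $r_i=e^{a_i}$ of
$$r_i(Ar)_i=1,\qquad i=1,\dots,M.\tag{1}$$
The matrix $P_{ij}=r_iA_{ij}r_j$ is the doubly stochastic Sinkhorn scaling of $A$ [16]. With $\rho=\sum_ir_i$,
$$1/\rho\le r_i\le1,\qquad \sqrt M\le\rho\le\sqrt{M\alpha(G)}.\tag{2}$$
The first three inequalities follow from (1) and $r^\top Ar=M$. For the last, give each vertex $i$ an independent exponential clock of rate $r_i$. The vertices that ring first in their own neighborhoods form an independent set of expected size $\sum_ir_i/(Ar)_i=\sum_ir_i^2$. Now apply Cauchy–Schwarz.

For nonzero $c\in\mathbb R_{\ge0}^M$, let $\Gamma(c)=\sum_j\sqrt{c_j(Ac)_j}$, and define
$$\delta(G)=\inf_{c,\;\lambda\in\mathbb R}\ \frac{\sum_jr_j\big((Ac)_j-\lambda\big)^2}{\Gamma(c)^2}.\tag{3}$$
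A *fractional perfect code* is a vector $c\ge0$ with $Ac=\mathbf 1$. If $G$ has one, then $\delta(G)=0$. Examples include regular graphs, complete bipartite graphs, and graphs with a *universal* vertex, meaning one adjacent to all others. For every graph, the choice $c=r$, $\lambda=M/\rho$ gives
$$\frac1\rho+\delta(G)\le\frac1{M^2}\sum_j\frac1{r_j}=\frac1{M^2}\sum_j|N[j]|\,r_j.\tag{4}$$

## III. Algorithm: Distributed Thompson Sampling

We analyze the algorithm of [7], unchanged and started without data.

> **Algorithm 1.** In each round $t$, each agent $i$:
> 1. computes $\mu_{t,i}$ and $\Lambda_{t,i}$ from the evaluations it holds;
> 2. draws $z_{t,i}\sim\mathcal N(0,\Lambda_{t,i}^{-1}/d)$ with fresh randomness;
> 3. queries $x_{t,i}=(\mu_{t,i}+z_{t,i})/|\mu_{t,i}+z_{t,i}|$, the maximizer of the sampled function;
> 4. sends $(x_{t,i},y_{t,i})$ to its neighbors.

### A. Theoretical Result

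In the proofs we first fix $\tau$ and let $d\to\infty$. Constants $C$ do not depend on $d$, and $s_t=(t-1)h$ is rescaled time. For random variables $Z_t$ we write:

- $Z_t=o_u(1)$ if $\max_{t\le T}|Z_t|\to0$ in probability;
- $Z_t=O_u(1)$ if this maximum is bounded in probability;
- $Z_t=o_a(1)$ if $Z_t\to0$ in probability when $t$ is drawn independently and uniformly from $\{1,\dots,T\}$.

Since $T=O(d^2)$, Gaussian tail bounds and a union bound give the following fact.

**(G)** Suppose $Z_t$ is conditionally $\mathcal N(0,\Sigma_t/d)$ with $\|\Sigma_t\|\le C$. Suppose $a_t$ is known under the same conditioning and $|a_t|=O_u(1)$. Then $\langle a_t,Z_t\rangle=o_u(1)$ and $|Z_t|^2=\operatorname{tr}\Sigma_t/d+o_u(1)$.

We apply (G) to $z_{t,i}$ given $(\mathcal F_t,w)$, and to $e_{t,0}$ given $\mathcal F_t$. Omitting the subscripts $(t,i)$, define
$$\pi=\frac{\operatorname{tr}\Lambda^{-1}}d,\qquad \nu=|\mu|^2+\pi,\qquad m=\frac{\mu}{\sqrt\nu},\qquad \zeta=\frac z{\sqrt\nu},\qquad W=e^\top\Lambda e.$$
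Then $\nu\ge\pi\ge d/\operatorname{tr}\Lambda\ge1/(1+Ms_t)$, and (G) gives $|m+\zeta|=1+o_u(1)$. By Lemma A.1, $\Lambda_{t,i}$ agrees up to a factor $1+o_u(1)$, in the semidefinite order, with
$$\bar\Lambda_{t,i}=I+h\sum_{l<t}\sum_{j\in N[i]}\Big(\frac{\Lambda_{l,j}^{-1}}{\nu_{l,j}}+d\,m_{l,j}m_{l,j}^\top\Big).\tag{5}$$

**Theorem 3.1.** *There is a number $\kappa=\kappa(d,\tau)\in[0,\delta(G)]$ such that every agent $i$ satisfies*
$$R_i(T)=\frac{\sigma d}{\sqrt{2T}}\Big(r_i+\frac1\rho+\kappa+o(1)\Big).$$

*Proof.* We first show that the local means agree. This splits the regret into three terms, which we then evaluate. The supporting lemmas are in the Appendix. By Lemma A.2, $W_{t,i}$, $|e_{t,i}|$ and $|\mu_{t,i}|$ are $O_u(1)$.

Fix $i$ and $t$. Let $X$ have rows $\sqrt{dh}\,x_{t,j}^\top$ and let $q$ have entries $\xi_{t,j}/\sqrt d$, for $j\in N[i]$. Put $L=X\Lambda_{t,i}^{-1}X^\top$. Completing the square in $W=\max_a(2\langle a,b\rangle-a^\top\Lambda a)$ gives the recursive least squares identity
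$$W_{t+1,i}=W_{t,i}+|q|^2-(Xe_{t,i}-q)^\top(I+L)^{-1}(Xe_{t,i}-q).$$
For large $d$ we have $\operatorname{tr}L\le Mdh\le1$. Averaging over $q$ therefore yields
$$\mathbb EW_{t+1,i}\le\mathbb EW_{t,i}+Mh-\frac{dh}2\sum_{j\in N[i]}\mathbb E\langle x_{t,j},e_{t,i}\rangle^2.$$
Sum over $t$, using $\mathbb EW_{1,i}=1$. The time average of $\mathbb E\langle x_{t,j},e_{t,i}\rangle^2$ is then $O(1/d)$. Since $\mu_{t,j}=|\mu_{t,j}+z_{t,j}|x_{t,j}-z_{t,j}$, fact (G) gives
$$\langle\mu_{t,j},e_{t,i}\rangle=o_a(1)\qquad(j\in N[i]).\tag{6}$$
For an edge $\{i,j\}$, it follows that
$$|\mu_{t,i}-\mu_{t,j}|^2=\langle e_{t,i}-e_{t,j},\ \mu_{t,i}-\mu_{t,j}\rangle=o_a(1).\tag{7}$$
Let $g_{t,i}=\mu_{t,i}-\mu_{t,0}$ and $g_t=g_{t,1}$. Because $G$ is connected, $|g_{t,i}-g_t|=o_a(1)$ for every agent.

By (G), $\mathrm{reg}_{t,i}=1-\langle w,\mu_{t,i}\rangle/\sqrt{\nu_{t,i}}+o_u(1)$. Using (6) with $j=i$, and then (G) with $e_{t,i}=e_{t,0}+g_{t,i}$, we get
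$$\begin{aligned}\langle w,\mu_{t,i}\rangle&=|\mu_{t,i}|^2+o_a(1)=1-|e_{t,i}|^2+o_a(1),\\ |e_{t,i}|^2&=\pi_{t,0}+|g_t|^2+o_a(1).\end{aligned}\tag{8}$$
Hence $\mathrm{reg}=1-(1-|e|^2)/\sqrt{1-|e|^2+\pi}+o_a(1)$. Let $\varepsilon(s)\downarrow0$ be the deterministic function of Lemma A.2. For large $s_t$, a Taylor expansion gives
$$\mathrm{reg}_{t,i}=\Big(\frac12+O(\varepsilon(s_t))\Big)\big(\underbrace{\pi_{t,i}}_{S1}+\underbrace{\pi_{t,0}}_{S2}+\underbrace{|g_t|^2}_{S3}\big)+o_a(1).\tag{9}$$
These terms are the agent's sampling variance, the observer's squared error, and the squared distance between their means.

**S1 and S2.** Set $\nu_j(s)=\nu_{t,j}$ on $[s_t,s_{t+1})$. Let $u_1,\dots,u_M$ and $v_0,\dots,v_M$ solve
$$\dot u_j=\frac1{\nu_jv_j},\qquad u_j(0)=0,\qquad v_i=1+\sum_{j\in N[i]}u_j.\tag{10}$$
We claim that
$$\pi_{t,i}=1/v_i(s_t)+o_u(1)\qquad(0\le i\le M).\tag{11}$$

Let $B=B_{t,i}$ be the matrix (5) without the terms $d\,mm^\top$, and let $H=dh\sum_{t\le T}\sum_jm_{t,j}m_{t,j}^\top$. Then $I\preceq B\preceq\bar\Lambda_{t,i}\preceq B+H$. With $K=B^{-1/2}HB^{-1/2}$,
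$$0\preceq B^{-1}-\bar\Lambda_{t,i}^{-1}\preceq B^{-1/2}K(I+K)^{-1}B^{-1/2}.$$
The ordered eigenvalues of $K$ are at most those of $H$. So the right side has trace at most $\log\det(I+H)$, which is $o(d)$ in probability by Lemma A.3.

Write $\|\cdot\|_1$ for the trace norm divided by $d$. Together with Lemma A.1, we have shown $\|\Lambda_{t,i}^{-1}-B_{t,i}^{-1}\|_1=o_u(1)$. Also $\|B^{-1}-I/v\|_1\le\|B-vI\|_1$ for $v\ge1$. Comparing the definition of $B$ with (10), the quantity $E_t=\max_i\|\Lambda_{t,i}^{-1}-I/v_i(s_t)\|_1$ satisfies
$$E_t\le o_u(1)+Ch\sum_{l<t}E_l.$$
Gronwall's inequality proves (11).

Now fix $\eta>0$. By Lemmas A.2 and A.4, there is a threshold $s_*$, independent of $d$ and $\tau$, such that for $s_t\ge s_*$ and $i\ge1$,
$$\big|\sqrt{2s_t}\,\pi_{t,i}-r_i\big|+\Big|\sqrt{2s_t}\,\pi_{t,0}-\frac1\rho\Big|+\Big|\frac{u_i(s_t)}{\sqrt{2s_t}}-r_i\Big|\le\eta+o_u(1).\tag{12}$$

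**S3.** Fix $c$ and $\lambda$ as in (3), and write $|c|_1=\sum_ic_i$. For a given round $t$ and each $l\le t$, put
$$a_{l,i}=g_{t,i}^\top\bar\Lambda_{l,i}\,g_{t,i},\qquad Y_l=\sum_ic_ia_{l,i}.$$
We bound $Y_t$ from above through the normal equations, and from below through (5).

Let $Z_{t,j}=\sqrt h\sum_{l<t}\xi_{l,j}\zeta_{l,j}$ and $\tilde b_{t,i}=-w+\sum_{j\in N[i]}Z_{t,j}$. Below, $u$ and $v$ are evaluated at $s_t$. Fact (G) gives $W_{t,0}=1+o_u(1)$. With Lemma A.5 and (11), up to $o_u(1)$ errors,
$$\langle e_{t,0},\tilde b_{t,0}\rangle=1,\qquad|\tilde b_{t,0}|^2=v_0,\qquad|e_{t,0}|^2=1/v_0.$$
Thus $|\tilde b_{t,0}-v_0e_{t,0}|^2=o_u(1)$. Since $g_t$ is $\mathcal F_t$-measurable, (G) gives $\langle g_t,\tilde b_{t,0}\rangle=o_u(1)$.

Next, $\Lambda_{t,i}g_{t,i}=b_{t,i}-\Lambda_{t,i}e_{t,0}$. Because $\Lambda_{t,i}\preceq\Lambda_{t,0}$, we have $g_{t,i}^\top\Lambda_{t,i}g_{t,i}\le2W_{t,i}+2W_{t,0}=O_u(1)$, and $\Lambda_{t,i}^{1/2}e_{t,0}$ has conditional covariance at most $I/d$. So $g_{t,i}^\top\Lambda_{t,i}e_{t,0}=o_u(1)$ by (G). Lemmas A.1 and A.5 now give $a_{t,i}=\langle g_{t,i},\tilde b_{t,i}\rangle+o_u(1)$. Replace $g_{t,i}$ by $g_t$, sum with weights $c_i$, and subtract $\lambda\langle g_t,\tilde b_{t,0}\rangle$:
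$$Y_t=\Big\langle g_t,\ (\lambda-|c|_1)w+\sum_j\big((Ac)_j-\lambda\big)Z_{t,j}\Big\rangle+o_a(1).\tag{13}$$
By Lemma A.5 and Cauchy–Schwarz,
$$Y_t^2\le|g_t|^2\Big((\lambda-|c|_1)^2+\sum_j\big((Ac)_j-\lambda\big)^2u_j\Big)+o_a(1).\tag{14}$$

For the lower bound, let $\gamma=\min_{i,j}|\langle g_{t,i},g_{t,j}\rangle|=|g_t|^2+o_a(1)$ and $\bar\nu_l=\max_j\nu_{l,j}$. We may assume $\gamma>0$, as (15) below is otherwise trivial. Cauchy–Schwarz and Lemma A.1 give $g_{t,i}^\top\Lambda_{l,j}^{-1}g_{t,i}\ge(1-o_u(1))\gamma^2/a_{l,j}$. By (5) and Cauchy–Schwarz again,
$$Y_{l+1}-Y_l\ge(1-o_u(1))\frac{h\gamma^2}{\bar\nu_l}\sum_j\frac{(Ac)_j}{a_{l,j}}\ge(1-o_u(1))\frac{h\gamma^2\,\Gamma(c)^2}{\bar\nu_lY_l},$$
uniformly in $l<t$. Multiply by $2Y_l$ and sum:
$$Y_t^2\ge(1-o_u(1))\,2\gamma^2\,\Gamma(c)^2\sum_{l<t}\frac h{\bar\nu_l}.\tag{15}$$
By Lemma A.2, the last sum divided by $s_t$ exceeds any fixed number below $1$ once $s_t$ is large, with probability tending to one. Choose $c,\lambda$ nearly optimal in (3) and combine (12), (14) and (15). After increasing $s_*$,
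$$\sqrt{2s_t}\,|g_t|^2\le\delta(G)+\eta+o_a(1)\qquad(s_t\ge s_*).\tag{16}$$

We now collect the three terms. Let $\kappa_t=\min\{\sqrt{2s_t}|g_t|^2,\delta(G)\}$. By (9), (12) and (16), for every $\eta>0$ there is an $s_*$, independent of $d$ and $\tau$, with
$$\Big|2\sqrt{2s_t}\,\mathrm{reg}_{t,i}-r_i-\frac1\rho-\kappa_t\Big|\le\eta+o_a(1)\qquad(s_t\ge s_*).\tag{17}$$
The bound $0\le\mathrm{reg}_{t,i}\le2|w|$ gives uniform integrability, so we may take expectations and average over $t$. Rounds with $s_t<s_*$ contribute $O(s_*/\tau)$, and
$$\frac1\tau\int_0^\tau\frac{ds}{2\sqrt{2s}}=\frac1{\sqrt{2\tau}}\sim\frac{\sigma d}{\sqrt{2T}}.$$
The theorem follows, with $\kappa$ the average of $\mathbb E\kappa_t$ over $2\le t\le T$ under weights proportional to $s_t^{-1/2}$. ∎

Averaging over the agents and applying (4) determines the network's regret within a factor of two.

**Corollary 3.2.** *If $G$ has maximum degree $D$, then*
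$$\frac\rho M+\frac1\rho-o(1)\ \le\ \frac{\sqrt{2T}}{\sigma d}R_{AB}(T)\ \le\ \Big(1+\frac{D+1}M\Big)\frac\rho M+o(1).$$
*If $G$ has a fractional perfect code, the middle expression equals $\rho/M+1/\rho+o(1)$.*

By (2), $\rho/M\le\sqrt{\alpha(G)/M}\le\sqrt{\theta(G)/M}$, and the gap can be of order $\sqrt M$. On the balanced complete bipartite graph, $\rho/M\sim\sqrt{2/M}$, while the other two quantities equal $1/\sqrt2$.

The proof also shows that information travels well beyond one hop.

**Corollary 3.3.** *If $G$ has a fractional perfect code, then for every fixed $\tau>0$ and every agent $i$, $|\mu_{t,i}-\mu_{t,0}|=o_a(1)$.*

*Proof.* By (G), $\langle w,\mu_{t,0}\rangle=1-\pi_{t,0}+o_u(1)$. Hence (8) gives $\langle g_t,w\rangle=-|g_t|^2+o_a(1)$. With $Ac=\mathbf 1$ and $\lambda=1$, equation (13) reads $Y_t=(|c|_1-1)|g_t|^2+o_a(1)$. But $\bar\Lambda_{t,i}\succeq I$ gives $Y_t\ge|c|_1|g_t|^2-o_a(1)$. So $|g_t|^2=o_a(1)$, and (7) completes the proof. ∎

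On a long cycle, for example, an agent regresses on the data of three agents and obtains the accuracy of all $M$. Its neighbors' queries point toward their own estimates, and the regression measures $f$ very precisely in those few directions. Its sampling variance $\pi_{t,i}$ does not reflect this gain, so the term $r_i$ remains in its regret.

We turn to simple regret. Write $r_{\min}=\min_ir_i$.

**Theorem 3.4.** *The Bayesian simple regret satisfies*
$$r_{\min}+\frac1\rho-o(1)\ \le\ \frac{2\sqrt{2T}}{\sigma d}R_{SB}(T)\ \le\ r_{\min}+\frac1\rho+\delta(G)+o(1).$$
*The same bounds hold with $\mathbb E\min_{i,\,t\le T}\mathrm{reg}_{t,i}$ in place of $R_{SB}(T)$.*

*Proof.* The expected minimum is at most $R_{SB}(T)$. For the upper bound, take an agent with $r_i=r_{\min}$ and average (17) over the rounds with $s_t\ge\tau-1$.

The lower bound must hold in every round. By (G), $|\mu_{t,0}|^2=1-\pi_{t,0}+o_u(1)$ and
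$$\langle w,x_{t,i}\rangle=\langle\mu_{t,0},m_{t,i}\rangle+o_u(1)\le\tfrac12\big(|\mu_{t,0}|^2+|m_{t,i}|^2\big)+o_u(1).$$
Since $|m|^2=1-\pi/\nu$,
$$\mathrm{reg}_{t,i}\ge\tfrac12\big(\pi_{t,0}+\pi_{t,i}/\nu_{t,i}\big)-o_u(1).$$
Fix a small $\eta>0$. For $s_t\ge s_*$ with $s_*$ large, (12) and Lemma A.2 bound the right side below by $(r_{\min}+1/\rho-\eta)/(2\sqrt{2\tau})-o_u(1)$. For $s_t<s_*$ we have $\pi_{t,0}\ge1/(1+Ms_*)$, which gives the same bound once $\tau$ is large. Regret is nonnegative, so the bound passes to the expected minimum. ∎

**Corollary 3.5.** *Let $M\ge3$, and measure simple regret in units of $\sigma d/(2\sqrt{2T})$, up to $o(1)$. Every connected graph has simple regret at least $2/M$, and the star has at most $2/(M-2)$. A graph with a universal vertex has simple regret exactly $2/\rho$. Among these graphs, the complete graph has the largest value, $2/\sqrt M$.*

*Proof.* By (2), $r_{\min}\ge1/\rho\ge1/M$. A universal vertex $i$ has $r_i=1/\rho$ and gives $\delta(G)=0$. The complete graph has $\rho=\sqrt M$, the least value allowed by (2).

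On the star, let $a$ be the value of $r$ at a leaf and $b$ its value at the hub. Then $a^2+ab=1$ and $(M-1)ab\le1$. Hence $a\ge a^2\ge1-1/(M-1)$, and $\rho\ge M-2$. ∎

For simple regret, a star of $M$ agents is thus as good as a clique of about $M^2$ agents, although its clique number is two. Moreover, $\rho/M+1/\rho$ increases for $\rho\ge\sqrt M$. The two regret criteria therefore rank the graphs with a universal vertex in exactly opposite orders.

## IV. Examples

### A. Graph Families

Call the limits of $\sqrt{2T}R_{AB}/(\sigma d)$ and $2\sqrt{2T}R_{SB}/(\sigma d)$ the *average* and *simple coefficients* of $G$. Where a limit may not exist, statements apply to every limit point. The symbol $\sim$ now refers to $M\to\infty$, taken last.

| Graph | Average coefficient | Simple coefficient |
|---|---|---|
| One agent | $2$ | $2$ |
| Complete | $2/\sqrt M$ | $2/\sqrt M$ |
| Connected $D$-regular | $\frac1{\sqrt{D+1}}+\frac{\sqrt{D+1}}M$ | the same |
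| Erdős–Rényi $G(M,p)$ | $\sim(1+p)/\sqrt{Mp}$ | the same |
| Star | $\sim1$ | $\sim2/M$ |

Only the Erdős–Rényi row needs a further argument.

**Proposition 4.1.** *Fix $p\in(0,1)$. With probability tending to one as $M\to\infty$, both coefficients of $G(M,p)$ are asymptotic to $(1+p)/\sqrt{Mp}$.*

*Proof.* With probability tending to one, all degrees are $\sim Mp$ and every pair has at least $Mp^2/2$ common neighbors. Let $a$ and $b$ be vertices where $r$ is largest and smallest. By (1),
$$r_ar_b|N[a]|\le r_a(Ar)_a=1=r_b(Ar)_b\le r_ar_b|N[b]|.$$
Both inequalities are asymptotically tight. So all but a vanishing fraction of $j\in N[a]$ have $r_j\sim r_b$, and all but a vanishing fraction of $j\in N[b]$ have $r_j\sim r_a$. Some common neighbor has both properties, whence $r_a\sim r_b\sim(Mp)^{-1/2}$. Then $1/\rho\sim\sqrt{p/M}$, and (4) gives $\sqrt M\,\delta(G)\to0$. Apply Theorems 3.1 and 3.4. ∎

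For the densities $0.2$, $0.4$ and $0.6$ used in [7], the regret is about $1.34$, $1.11$ and $1.03$ times that of the complete graph. Along this family, more edges help. In general they can remove almost the whole benefit of cooperation, in the manner of Braess's paradox.

**Proposition 4.2.** *For infinitely many $M$, there are connected graphs $G\subset G'$ on the same $M$ vertices such that the average coefficient of $G'$ is at least $\sqrt M/(7\log_2^2M)$ times that of $G$. No two connected graphs on $M$ vertices have a ratio above $\sqrt M$.*

*Proof.* By Corollary 3.2 and (2), every average coefficient lies in $[2/\sqrt M,2]$. This proves the second claim.

For $k\ge2$, take $2k$ layers of $n=2^k$ vertices each. In $G$, join layers $2a-1$ and $2a$ completely for every $a$. Join layer $2a$ to layer $2a+1$ by a perfect matching, with indices taken cyclically. This graph is connected and $(n+1)$-regular, so its coefficient is at most $2/\sqrt n$.

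To form $G'$, complete every matching to a complete bipartite graph, except the one between layers $2k$ and $1$. By uniqueness, the scaling vector of $G'$ is invariant under automorphisms. It has a common value $r_a$ on layer $a$, and $r_a=r_{2k+1-a}$. With $p_a=nr_ar_{a+1}$, equation (1) becomes
$$2r_1^2+p_1=1,\qquad p_{a-1}+r_a^2+p_a=1\quad(1<a<2k).$$
Let $z=\max_ar_a^2$. By induction, $p_a\ge1-(a+1)z$ for odd $a$ and $p_a\le az$ for even $a$. If $2kz<1$, then
$$(1-2kz)^k\le p_1p_3\cdots p_{2k-1}=nr_1^2\,p_2p_4\cdots p_{2k-2}\le2^k(2kz)^k.$$
This gives $z\ge1/(6k)$, which also holds when $2kz\ge1$. Two layers attain the maximum, so $\rho/M\ge\sqrt z/k\ge(6k^3)^{-1/2}$. Since $M=2kn$, the ratio of coefficients is at least $\sqrt M/(4\sqrt3\,k^2)$. ∎

### B. Discussion

Equation (1) expresses a balance. An agent's sampling variance is the reciprocal of the information it has received, and that information is supplied by the sampling variances in its neighborhood. The leaves of a star stay uncertain and keep exploring, which benefits the hub. In Proposition 4.2, the added edges pass this imbalance from layer to layer until some layer does nearly as badly as isolated agents.

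These results have two limitations. First, they concern the linear kernel in an iterated limit, and we give no bound on how large $d$ and $\tau$ must be in terms of $M$. Second, when $\delta(G)>0$, the correction $\kappa$ is bounded but not identified. This costs at most a factor of two for average regret. For simple regret, (2) and (4) bound the cost by the average degree plus two, so the order of the simple regret remains open on some dense irregular graphs.

## V. Conclusion

For the linear kernel in high dimension, the Sinkhorn scaling of the communication graph governs how distributed Thompson sampling divides regret among the agents. It gives the order of the average regret on every connected graph, and exact constants for both criteria on graphs with a fractional perfect code. The complete graph minimizes average regret, but it loses a factor of about $\sqrt M$ to the star in simple regret. It remains to determine $\kappa$ on all graphs and to find what replaces (1) for squared exponential and Matérn kernels.

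## Appendix: Additional Analysis

We use the self-normalized bound [17, Theorem 1]. Let $a_l$ be predictable vectors, let $\xi_l$ be conditionally standard normal, and put $V_n=I+\sum_{l\le n}a_la_l^\top$. With probability at least $1-1/d$, for all $n$,
$$\Big|V_n^{-1/2}\sum_{l\le n}\xi_la_l\Big|^2\le\log\det V_n+2\log d.\tag{18}$$
When applying it, we reveal all queries of a round before the noises of that round.

**Lemma A.1.** *For $0\le i\le M$, $(1-o_u(1))\bar\Lambda_{t,i}\preceq\Lambda_{t,i}\preceq(1+o_u(1))\bar\Lambda_{t,i}$.*

*Proof.* Since $x=(m+\zeta)/|m+\zeta|$ and $|m+\zeta|=1+o_u(1)$, we may replace $x$ by $m+\zeta$ in $\Lambda_{t,i}$.

Fix a unit vector $a$ and an agent $j$. Put $p_l=\langle a,m_{l,j}\rangle$ and $q_l=\langle a,\zeta_{l,j}\rangle$. Given $\mathcal F_l$, the number $p_l$ is known, and $q_l$ is a centered Gaussian of variance at most $C/d$. Apply the exponential supermartingale bound to the first sum below and Bernstein's martingale inequality to the second. Outside an event of probability $4e^{-d^{3/2}}$, for all $t\le T$,
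$$\Big|\sum_{l<t}2p_lq_l\Big|\le d^{-1/4}\sum_{l<t}p_l^2+Cd^{3/4},\qquad\Big|\sum_{l<t}\big(q_l^2-\mathbb E[q_l^2\mid\mathcal F_l]\big)\Big|\le Cd^{3/4}.$$
Multiply by $dh=O(1/d)$ and sum over $j\in N[i]$. As $\bar\Lambda_{t,i}\succeq I$, the two quadratic forms at $a$ differ by a factor $1+O(d^{-1/4})$.

Take a union bound over a $d^{-2}$-net of the sphere with $e^{O(d\log d)}$ points. Both matrices have norm $O(d)$ with probability tending to one, so the estimate extends to all unit vectors. ∎

**Lemma A.2.** *We have $W_{t,i}=O_u(1)$ for $0\le i\le M$. There is also a deterministic function $\varepsilon(s)\downarrow0$, depending only on $M$, such that with probability tending to one,*
$$|e_{t,i}|+\pi_{t,i}+|\nu_{t,i}-1|\le\varepsilon(s_t)$$
*for all $i\ge1$ and all $t\le T$ with $s_t\ge1$.*

*Proof.* Let $\ell_t=1+\log(1+Ms_t)$. The AM–GM inequality gives $\log\det\Lambda_{t,i}\le d\log(1+Ms_t)$. Apply (18) to the vectors $\sqrt{dh}\,x_{l,j}$, and use $|w|\to1$. With probability tending to one, $W_{t,i}\le3\ell_t$ for all $t$ and $i$. Consequently $\nu_{t,i}\le2|w|^2+2W_{t,i}+1\le10\ell_t$.

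By Lemma A.1 we may also assume $\frac12\bar\Lambda\preceq\Lambda\preceq2\bar\Lambda$. For $i\ge1$ and a unit vector $a$, put $y_t=a^\top\bar\Lambda_{t,i}a$. The term $j=i$ in (5) gives $y_{t+1}-y_t\ge h/(2y_t\nu_{t,i})$. Hence $y_t^2\ge s_t/(10\ell_t)$, and $\|\Lambda_{t,i}^{-1}\|\le7\sqrt{\ell_t/s_t}$.

This bounds $\pi_{t,i}$, and it gives $|e_{t,i}|^2\le21\ell_t^{3/2}/\sqrt{s_t}$. The bound on $\nu=|w+e|^2+\pi$ follows, because $|w|\to1$ in probability while $\tau$ is fixed. ∎

**Lemma A.3.** *The matrix $H=dh\sum_{t\le T}\sum_jm_{t,j}m_{t,j}^\top$ satisfies $d^{-1}\mathbb E\log\det(I+H)\to0$.*

*Proof.* We show that the means stay near a subspace of bounded expected dimension. Fix $\eta\in(0,1)$, and divide the rounds into at most $C/\eta^2$ blocks of length at most $\eta^2/h$. Fix an agent $j$ and a block, and let $b$ be the value of $b_{t,j}$ at the start of the block. Orthogonality of martingale increments gives $\mathbb E|b_{t,j}-b|^2\le M\eta^2$ within the block, and $\mathbb E|b|^2\le C$.

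For $t\le t'$, the matrix $Q=\Lambda_{t,j}^{-1}-\Lambda_{t',j}^{-1}$ satisfies $0\preceq Q\preceq I$, so $|Qb|^2\le b^\top Qb$. Group the rounds of the block by the integer part of $b^\top\Lambda_{t,j}^{-1}b/\eta^2$. There are at most $1+|b|^2/\eta^2$ groups. Within a group, the vectors $\Lambda_{t,j}^{-1}b$ are at most $\eta$ apart.

Let $U$ be spanned by $w$ and one such vector from each group, over all blocks and agents. Then $\mathbb E\dim U$ is bounded independently of $d$, and
$$\operatorname{dist}(\mu_{t,j},U)\le\eta+|b_{t,j}-b|.$$
Let $\Pi$ be the projection onto $U^\perp$. Since $1/\nu\le C$, we get $\mathbb E\operatorname{tr}(\Pi H)\le Cd\eta^2$. Computing the trace of $\log(I+H)$ separately on $U$ and $U^\perp$ gives
$$\log\det(I+H)\le\dim U\cdot\log(1+Cd)+\operatorname{tr}(\Pi H).$$
Take expectations, divide by $d$, let $d\to\infty$, and then let $\eta\to0$. ∎

**Lemma A.4.** *Let $u,v$ solve (10) on an interval starting at $0$. Suppose $\nu_j(s)\ge1/(1+Ms)$ throughout, and $|\nu_j(s)-1|\le\varepsilon(s-1)$ for $s\ge2$. Then, for $i\ge1$, both $\sqrt{2s}/v_i(s)$ and $u_i(s)/\sqrt{2s}$ tend to $r_i$ as $s\to\infty$, uniformly over all such intervals and functions $\nu_j$.*

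*Proof.* Put $y_i=r_iv_i/\sqrt{2s}$, and let a prime denote differentiation with respect to $\frac12\log s$. Then
$$(\log y_i)'=\sum_j\frac{P_{ij}}{\nu_jy_iy_j}-1.$$
Let $L=\max_i|\log y_i|$, and suppose $s$ is large enough that $|1/\nu_j-1|\le\eta\le\frac12$ for all $j$. Recall that the rows of $P$ sum to one.

If $\log y_i=L$, then $y_iy_j\ge1$ for all $j$, so
$$(\log y_i)'\le\eta-P_{ii}(1-e^{-2L}).$$
If $\log y_i=-L$, then $y_iy_j\le1$ for all $j$, so
$$(\log y_i)'\ge-\eta+\tfrac12P_{ii}(e^{2L}-1).$$
Since $P_{ii}=r_i^2\ge M^{-2}$, almost everywhere
$$L'\le\eta-\frac{1-e^{-2L}}{2M^2}.$$
At any fixed $s>0$, the value of $L$ is uniformly bounded, because $1\le v_i\le1+Ms(1+Ms)$. As $\eta$ can be taken arbitrarily small for large $s$, we conclude that $L\to0$ uniformly. Then $\dot u_i\sim r_i/\sqrt{2s}$, and integration gives the second limit. ∎

**Lemma A.5.** *Let $Z_{t,j}$ and $\tilde b_{t,i}$ be as in step S3.*

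*(a) If $0\le i\le M$ and random vectors $a_t$ satisfy $a_t^\top\Lambda_{t,i}a_t=O_u(1)$, then $\langle a_t,b_{t,i}-\tilde b_{t,i}\rangle=o_u(1)$.*

*(b) For fixed reals $\beta_0,\dots,\beta_M$,*
$$\Big|\beta_0w+\sum_j\beta_jZ_{t,j}\Big|^2=\beta_0^2+\sum_j\beta_j^2u_j(s_t)+o_u(1).$$

*Proof.* (a) With sums over $l<t$ and $j\in N[i]$,
$$b_{t,i}-\tilde b_{t,i}=\sqrt h\sum\xi\,m+\sqrt h\sum\xi\,(x-m-\zeta).$$
We have $|x-m-\zeta|\le\big||m+\zeta|^2-1\big|$, whose second moment is $O(1/d)$. By Doob's inequality the second term has norm $o_u(1)$, while $|a_t|=O_u(1)$.

For the first term, let $V=I+dh\sum mm^\top$. By (18) and Lemma A.3, $|V^{-1/2}\sqrt h\sum\xi m|^2=o_u(1)$. Since $V\preceq\bar\Lambda_{t,i}$, Lemma A.1 gives $a_t^\top Va_t=O_u(1)$. Cauchy–Schwarz proves (a).

(b) The process $J_t=\beta_0w+\sum_j\beta_jZ_{t,j}$ is a martingale for the filtration generated by $(\mathcal F_t,w)$, and $\mathbb E|J_t|^2\le C$. Its increments have conditional covariance at most $(Ch/d)I$ and fourth moment at most $Ch^2$. Therefore
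$$|J_t|^2-\beta_0^2|w|^2-h\sum_{l<t}\sum_j\beta_j^2\frac{\pi_{l,j}}{\nu_{l,j}}$$
is a martingale with second moment at most $CT(h/d+h^2)=O(1/d)$. It is $o_u(1)$ by Doob's inequality. Finally, $|w|\to1$, and (10) and (11) give $h\sum_{l<t}\pi_{l,j}/\nu_{l,j}=u_j(s_t)+o_u(1)$. ∎
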